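# WITH INDEPENDENT SAMPLES, THE EMPIRICAL OPTIMAL VALUE OF EVERY BOUNDED EXPECTED-COST PROGRAM HAS THE MINIMAX CONVERGENCE EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the expectation of a bounded cost is to be minimized, and that the distribution is known only through $N$ independent observations. Kaňková and Lachout studied the exponents $\beta$ for which the empirical optimal value has error $o(N^{-\beta})$. We prove that, in the worst case over all distributions, no other estimator extends this interval of exponents beyond its endpoint. This holds for each program separately, without convexity, continuity or entropy assumptions.

If some estimator has worst-case mean error $O(N^{-\beta})$, then the empirical one has error $O((\ln N/N)^{\beta})$ for $\beta<1/2$, and $O(N^{-1/2}\ln^3N)$ for $\beta=1/2$. If the empirical error has exact order $N^{-\beta}$ with $\beta<1/2$, then the minimax error lies between the orders $(N\ln N)^{-\beta}$ and $N^{-\beta}$, and both ends occur. Analogous results hold for chance constraints with a deterministic cost, when accuracy is measured in the probability level. For functionals that are only Lipschitz in total variation, the exponent can drop from $\beta<1/2$ to $\beta/(1+\beta)$, but no further.

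**Key words:** stochastic programming, empirical estimate, convergence rate, minimax risk, bias correction, chance constraint.

## 1. Introduction

Let $X$ be a set of decisions, $Z$ a set of scenarios, and $\xi^1,\xi^2,\dots$ independent random elements of $Z$ with an unknown distribution $P$. Let $P_N$ be the empirical distribution of the first $N$ of them. As in Kaňková and Lachout [7], we distinguish two deterministic equivalents of an optimization problem with a random element.

I. For a cost $g:X\times Z\to[0,1]$, find
$$v(P)=\inf_{x\in X}\int g(x,z)\,P(dz).\tag{1}$$

II. For a deterministic cost $c:X\to\mathbb R$ and sets $Z(x)\subset Z$, find
$$\varphi(\alpha,P)=\inf_{x\in X(\alpha,P)}c(x),\qquad X(\alpha,P)=\{x\in X:P[Z(x)]\ge\alpha\}.\tag{2}$$

The empirical estimates are $v(P_N)$ and $\varphi(\alpha,P_N)$.

REMARKS.

1. We assume that $X$ and $Z$ are nonempty standard Borel spaces, and that $g$, $c$ and $\{(x,z):z\in Z(x)\}$ are Borel. The infima are then universally measurable, and "measurable" has this meaning below. We put $\inf\emptyset=+\infty$.
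2. The set $X$ may be infinite-dimensional. Thus (1) covers optimization over decision rules, the best risk in a class of predictors, and dual forms of transport problems.

For Lipschitz costs on a compact subset of a Euclidean space, it is shown in [7] that $N^\beta|v(P_N)-v(P)|\to0$ in probability for every $\beta<1/2$. The bounds used there do not depend on $P$. Shorter intervals of exponents are obtained for chance constraints and for mixing samples, and the length of the interval is related to the complexity of the problem. Further results on the rate $N^{-1/2}$ can be found in [5, 14, 18]. For richer decision sets the empirical rate is really slower, as it is for transport problems [13].

This raises the question whether the interval belongs to the problem or only to the empirical method. There are reasons to suspect the latter. For finding good *solutions*, the empirical method can fail completely on problems that other methods solve [17]. For *values*, a slow rate is due entirely to bias, since the variance of $v(P_N)$ is at most $1/(4N)$, and bias can often be corrected. Under assumptions on the distribution, the gain can be polynomial [8].

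Lower bounds for all estimators are known for particular functionals. These include entropy, support size and power sums [6, 16, 19, 21], transport costs [13, 15], certain integral probability metrics [10], and the distance to certain classes of classifiers [2]. In many of these cases the best estimator gains at most a factor $\ln N$ in sample size. The closest general result known to us is that of P. Valiant [20], which concerns continuous functionals that are invariant under permutations of a finite scenario set. Optimal values have no such symmetry in general.

We show that the interval belongs to the problem, for every program (1), when errors are measured in the worst case over $P$. The idea is as follows. The random measures $P_M$ and $\frac12P+\frac12P_{M/4}$ have the same mean and covariance. After a small correction, a sample of size $n\approx M/\ln M$ cannot reveal from which of them it was drawn. An estimator with bias at most $\rho$ therefore forces their expected optimal values to agree within about $2\rho$. Concavity of $v$ then gives, roughly,
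$$\text{bias}(M)\le 2\rho+\tfrac12\,\text{bias}(M/4)$$
for the empirical estimate. This recursion is a contraction exactly for exponents below $1/2$.

Lower bounds by moment matching go back to [9, 16]. Hiding light atoms behind a small mass of heavier ones is an idea of [20], and our estimate for Poisson mixtures follows [21]. The recursion is used as in the inverse theorems of approximation theory [1]. The new step is to compare a program with itself at two sample sizes, so that no explicit knowledge of $v$ is needed.

## 2. Some auxiliary definitions

Let $\mathcal P$ be the set of all probability measures on $Z$. A *functional* is a measurable map $v:\mathcal P\to[0,1]$. An *estimator* $T_N$ is a measurable function of $\xi^1,\dots,\xi^N$. It may depend on the program in any way, but not on $P$. All suprema over $P$ are taken over $\mathcal P$.

DEFINITION 1. *Estimators $T_N$ admit the exponent $\beta>0$ if, for every $t>0$,*
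$$\sup_P\mathbb P\{N^\beta|T_N-v(P)|>t\}\to0\qquad(N\to\infty).$$

DEFINITION 2. *The empirical error, the minimax error and the minimax bias are*
$$e_N=\sup_PE|v(P_N)-v(P)|,\qquad r_N=\inf_{T_N}\sup_PE|T_N-v(P)|,$$
$$\rho_N=\inf_{|T_N|\le N}\ \sup_P|ET_N-v(P)|.$$

Truncating an estimator to $[0,1]$ shows that $\rho_N\le r_N\le e_N$. A lower bound on $\rho_N$ also limits bias corrections whose variance is very large.

DEFINITION 3. *In problem II, estimators $T_{N,\alpha}$, $\alpha\in[0,1]$, with values in $[-\infty,\infty]$, admit the level exponent $\beta>0$ if*
$$\inf_{P,\alpha}\mathbb P\{\varphi(\alpha-N^{-\beta},P)\le T_{N,\alpha}\le\varphi(\alpha+N^{-\beta},P)\}\to1.$$

Measuring accuracy by a shift of the level is customary [11]. It is needed here because $\varphi$ may jump.

For a finite measure $\nu$ on $Z$, write $|\nu|=\nu(Z)$. We extend every functional by $v(\nu)=|\nu|\,v(\nu/|\nu|)$ and $v(0)=0$. For problem I this gives $v(\nu)=\inf_x\int g(x,z)\,\nu(dz)$, which is concave and superadditive.

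For real $m>0$, let $\Pi_m=\sum_{i\le J}\delta_{\xi^i}$, where $J$ is Poisson with mean $m$ and independent of the observations. This is a Poisson process with intensity $mP$. For problem I, put
$$b(m)=\sup_P\{v(P)-Ev(\Pi_m/m)\},\qquad S_\gamma(M)=\sup_{0<m\le M}m^\gamma b(m).$$

We write $a_N\asymp a'_N$ if the ratio stays between two positive constants for $N\ge2$. The letter $C$ denotes absolute constants, and $C_\beta$ denotes constants that depend only on $\beta$.

## 3. Main results

### a) Deterministic equivalent I

**Theorem 1.** *Let $v$ be given by (1), with $0\le g\le1$ and independent observations.*

1. *If some estimators admit the exponent $\beta$, then the empirical estimates admit every exponent in $(0,\beta)$.*

2. *Let $N\ge2$, $A\ge1$ and $0<\beta\le1/2$. If $\rho_n\le An^{-\beta}$ for $n=1,\dots,N$, in particular if $r_n$ satisfies this bound, then*
$$e_N\le\begin{cases}C_\beta A\,(\ln N/N)^{\beta}&\text{for }\beta<1/2,\\[2pt] CA\,N^{-1/2}\ln^3N&\text{for }\beta=1/2.\end{cases}$$

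3. *If $e_N\asymp N^{-\beta}$ with $0<\beta<1/2$, then there is $c_0>0$ such that, for all large $N$,*
$$r_N\ge\rho_N\ge c_0(N\ln N)^{-\beta}.$$

The constants in assertion 2 do not depend on the program, so this assertion also controls the dependence on dimension. For example, if any method achieves error $\sqrt{d/n}$ at all sample sizes $n$, with $d\ge1$, then the empirical estimate achieves $C\sqrt{d/N}\ln^3N$.

Theorem 1 rests on the following inequality, which is proved in the Appendix.

**Theorem 2.** *Let $v$ be as in Theorem 1. Let $0\le\gamma\le1/2$ and $s\ge8$, let $n,K$ be positive integers with $2^K\ge n^3$, and let $M\ge22sKn$. Then*
$$b(M)\le2\rho_n+12n^{-1/2}+\vartheta M^{-\gamma}S_\gamma(M/2),\tag{3}$$
*where*
$$\vartheta=2^{2\gamma-1}\Big(1+\frac6s\Big)+6s^{3\gamma-2}\sum_{j=1}^Kj^{6\gamma-4}.\tag{4}$$

We also need to pass between Poisson and fixed sample sizes.

**Lemma 1.** *For problem I we have $0\le b\le1$, and*
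$$e_N\le2b(m)+\tfrac12N^{-1/2}\qquad\text{for }0<m\le N/2.$$
*If $e_N\le aN^{-\beta}$ for all $N$, where $0<\beta\le1$, then $b(m)\le am^{-\beta}$ for all $m>0$.*

*Proof.* Fix $P$ and let $d_N=v(P)-Ev(P_N)$. These numbers lie in $[0,1]$. They are nonincreasing [12], because $v$ is concave and $P_{N+1}$ is the average of its leave-one-out empirical measures. If $J$ is Poisson with mean $m$, then
$$v(P)-Ev(\Pi_m/m)=\sum_{k\ge1}\mathbb P\{J=k\}\frac km\,d_k=Ed_{J+1}.$$
For $m\le N/2$, Markov's inequality gives $\mathbb P\{J+1\le N\}\ge1/2$, so $d_N\le2b(m)$. Changing one observation changes $v(P_N)$ by at most $1/N$. Hence its variance is at most $1/(4N)$ by the Efron–Stein inequality [3], and the bound on $e_N$ follows.

For the last assertion, use $d_k\le e_k$ and $E(J+1)^{-\beta}\le(E(J+1)^{-1})^\beta\le m^{-\beta}$. ∎

*Proof of Theorem 1.* Put $K=\lceil3\log_2N\rceil$. If $\gamma<1/2$, then $2^{2\gamma-1}<1$ and $\sum_{j\geq1} j^{6\gamma-4}<\infty$. We can therefore choose $s$ and $\vartheta_0$, depending only on $\gamma$, such that
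$$\vartheta\le\vartheta_0<1\quad\text{for all }K.\tag{5}$$

*Assertion 2.* Take $\gamma=\beta$, and write $S=S_\beta$ and $\Lambda=22sK$. For $\Lambda\le M\le N$, apply (3) with $n=\lfloor M/\Lambda\rfloor\ge M/(2\Lambda)$. The first two terms on the right of (3) sum to at most $14An^{-\beta}\le20A(\Lambda/M)^\beta$. For $M<\Lambda$ we have $M^\beta b(M)\le\Lambda^\beta$. Together these bounds give
$$S(M)\le20A\Lambda^\beta+\vartheta S(M/2),\qquad0<M\le N.\tag{6}$$

If $\beta<1/2$, choose $s$ as in (5). Since $S$ is finite and nondecreasing, (6) gives $S(N)\le20A\Lambda^\beta/(1-\vartheta_0)$.

If $\beta=1/2$, choose $s=K^3$. Then $\Lambda=22K^4$, and $\sum_{j\le K}1/j\le2\sqrt K$ gives $\vartheta\le1+18/K$. Iterating (6) $K$ times and using $S(2^{-K}N)\le1$, we get
$$S(N)\le e^{18}\big(20AK\Lambda^{1/2}+1\big)\le CAK^3.$$

In both cases Lemma 1 gives $e_N\le2(N/2)^{-\beta}S(N)+N^{-1/2}$, which proves the assertion.

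*Assertion 3.* Fix $\gamma\in(\beta,1/2)$, and choose $s$ as in (5). By Lemma 1 there are $c_1,c_2>0$ such that $b(m)\le c_2m^{-\beta}$ for all $m$, and $b(m)\ge c_1m^{-\beta}$ for large $m$. For large $L$, choose $M\le L$ with
$$M^\gamma b(M)\ge\sqrt{\vartheta_0}\,S_\gamma(L).\tag{7}$$
Then $c_2M^{\gamma-\beta}\ge\sqrt{\vartheta_0}\,c_1L^{\gamma-\beta}$. Hence $M\ge c_3L$, with $c_3>0$ independent of $L$.

Take $L=22sKN/c_3$, so that (3) applies with $n=N$. By (7), the last term of (3) is at most $\sqrt{\vartheta_0}\,b(M)$. For large $N$ it follows that
$$2\rho_N+12N^{-1/2}\ge(1-\sqrt{\vartheta_0})\,b(M)\ge(1-\sqrt{\vartheta_0})\,c_1L^{-\beta}.$$
Since $L\asymp N\ln N$ and $\beta<1/2$, the assertion follows.

*Assertion 1.* The case of constant $v$ is trivial, so suppose $v(P)\ne v(P')$ for some $P,P'$. We first check that $\beta<1/2$. The function $f(\tau)=v((1-\tau)P+\tau P')$ is continuous, so $f(\delta)\ne f(1-\delta)$ for some $\delta\in(0,1/4)$. Divide $[\delta,1-\delta]$ into $\lceil\sqrt N/\delta\rceil$ equal parts. At the ends of one part, the values of $f$ differ by at least a constant times $N^{-1/2}$. The two corresponding laws of the sample have Kullback–Leibler divergence at most $\delta/(1-\delta)$, and hence total variation distance at most $1/2$. So no estimators admit the exponent $1/2$.

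Now let $T_m$ admit $\beta$. For large $m$ and all $P$, the error of $T_m$ exceeds $m^{-\beta}$ with probability at most $1/4$. Split $N$ observations into $\lceil16\ln N\rceil$ groups of equal size $m$, discarding the remainder, and take a median of the estimates. By Hoeffding's inequality, its error exceeds $m^{-\beta}$ with probability at most $N^{-2}$. After truncation to $[0,1]$, this gives $r_N=O(N^{-\gamma})$ for every $\gamma\in(0,\beta)$. Assertion 2 and Markov's inequality complete the proof. ∎

The range left open by assertion 3 cannot be narrowed.

**Theorem 3.** *For every $\beta\in(0,1/2)$ there are two programs (1) with $e_N\asymp N^{-\beta}$, such that $r_N\asymp(N\ln N)^{-\beta}$ for the first and $r_N\asymp N^{-\beta}$ for the second.*

The first example is a reformulation of a result of [6]. Both are given in the Appendix.

Theorem 1 turns a rate for the empirical estimate into a lower bound for all estimators. Here is one instance.

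**Corollary.** *Let $\mathcal F$ be a countable class of Borel functions $Z\to[0,1]$, and put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\nu|$. Suppose that $\sup_PE\|P_N-P\|_{\mathcal F}\asymp N^{-\beta}$ with $0<\beta<1/2$. Then, for large $N$, every estimator of $\|P-P'\|_{\mathcal F}$ from $N$ independent observations of each distribution has worst-case mean error at least a constant times $(N\ln N)^{-\beta}$.*

*Proof.* Take scenarios $(z,z')\in Z^2$, decisions $(f,\tau)\in\mathcal F\times\{-1,1\}$, and the cost $\frac12[1-\tau(f(z)-f(z'))]$. A distribution with marginals $P,P'$ has optimal value $\frac12(1-\|P-P'\|_{\mathcal F})$. The triangle inequality gives $e_N=O(N^{-\beta})$. Jensen's inequality, applied under $P\otimes P$, gives the matching lower bound. Finally, $2N$ scenarios supply independent samples of size $N$ from the two marginals, so assertion 3 applies. ∎

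For Lipschitz functions on a cube of dimension at least three, this recovers the bound of [15] for the 1-Wasserstein distance. The corollary requires no structure of $\mathcal F$.

### b) Deterministic equivalent II

**Theorem 4.** *Consider problem (2), and let $0<\beta'<\beta\le1/2$. If some estimators admit the level exponent $\beta$, then the empirical estimates $\varphi(\alpha,P_N)$ admit the level exponent $\beta'$.*

*Proof.* For each $t\in(-\infty,\infty]$ such that $\{c<t\}\ne\emptyset$, let
$$p_t(P)=\sup\{P[Z(x)]:c(x)<t\}.$$
Then $1-p_t$ has the form (1), and
$$\varphi(\alpha,P)<t\ \Rightarrow\ p_t(P)\ge\alpha,\qquad p_t(P)>\alpha\ \Rightarrow\ \varphi(\alpha,P)<t.\tag{8}$$

Fix $\gamma\in(\beta',\beta)$. For large $N$, the median construction above gives estimators $T_\alpha$, each of which lies between $\varphi(\alpha-N^{-\gamma},P)$ and $\varphi(\alpha+N^{-\gamma},P)$ with probability at least $1-N^{-2}$. Estimate $p_t(P)$ by the largest $\alpha\in\{0,1/N,\dots,1\}$ with $T_\alpha<t$, or by zero if there is none. By (8), the error is at most $N^{-\gamma}+1/N$, except with probability at most $(N+1)N^{-2}$.

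Thus $1-p_t$ satisfies $r_N\le AN^{-\gamma}$ for all $N$, with $A$ independent of $t$. Assertion 2 of Theorem 1 gives
$$\Delta_N:=\sup_{t,P}E|p_t(P_N)-p_t(P)|=O\big((\ln N/N)^\gamma\big).$$

Put $\varepsilon=N^{-\beta'}$, and first let $t=\varphi(\alpha-\varepsilon,P)$. The event $\varphi(\alpha,P_N)<t$ is impossible if $\{c<t\}$ is empty. Otherwise, by (8), it implies $p_t(P_N)-p_t(P)\ge\varepsilon$. Its probability is therefore at most $\Delta_N/\varepsilon$.

Next, for any $t>\varphi(\alpha+\varepsilon,P)$, the event $\varphi(\alpha,P_N)\ge t$ implies $p_t(P)-p_t(P_N)\ge\varepsilon$. Letting $t$ decrease, we get $\mathbb P\{\varphi(\alpha,P_N)>\varphi(\alpha+\varepsilon,P)\}\le\Delta_N/\varepsilon$. Since $\Delta_N/\varepsilon\to0$, the proof is complete. ∎

At the level $\alpha=1$, a hypothesis at a single sample size is enough.

**Theorem 5.** *Let $0<\varepsilon<1/2$ and $n\ge2$. Suppose that a test based on $n$ independent observations has the following property for every $P$: it accepts with probability at least $2/3$ if $X(1,P)\ne\emptyset$, and with probability at most $1/3$ if $X(1-\varepsilon,P)=\emptyset$. Then, for $N\ge Cn\ln n$,*
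$$\mathbb P\{X(1,P_N)\ne\emptyset\}\le1/3\qquad\text{whenever }X(1-2\varepsilon,P)=\emptyset.$$

If $X(1,P)\neq\emptyset$, then $X(1,P_N)\ne\emptyset$ almost surely. So checking the sampled constraints is as good a test of feasibility as any other, up to a logarithm in the sample size and a factor 2 in $\varepsilon$. In the language of property testing, distribution-free sample-based tests can be made one-sided at this cost. Goldreich and Ron [4] proved a comparison of this kind with a nearly quadratic sample size.

### c) Functionals that are not concave

Optimal values of min–max programs with bounded costs are still Lipschitz in total variation, but they need not be concave. The next theorem determines how much of the exponent can then be lost.

**Theorem 6.** *Let $v$ be a functional with $|v(P)-v(P')|\le\sup_B|P(B)-P'(B)|$, and let the observations be independent. For all integers $n\ge2$ and $M\ge1$,*
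$$e_M\le2\rho_n+C\Big(n^{-1/2}+\frac{n\ln n}M\Big).\tag{9}$$
*In particular, if $r_N=O(N^{-\beta})$ with $0<\beta\le1/2$, then $e_N=O\big((\ln N/N)^{\beta/(1+\beta)}\big)$.*

*For every $\beta\in(0,1/2)$ there is such a functional with $r_N=O(N^{-\beta})$ and $e_N\ge c_0N^{-\beta/(1+\beta)}$ for some $c_0>0$ and all $N\geq2$. It is the optimal value of a program that minimizes the larger of two expectations of bounded functions.*

## 4. Appendix

We first construct two distributions of atom sizes that have many equal moments.

**Lemma 2.** *Let $K\ge1$ be an integer, let $2\le h\le s/4$, and put $w_j=sj^2$ for $j=1,\dots,K$. There are probability measures $\mu$ on $\{1,w_1,\dots,w_K\}$ and $\mu'$ on $\{0,h,w_1,\dots,w_K\}$ whose moments of orders $1,\dots,K$ agree, whose common mean is at most 3, and which satisfy*
$$\mu'\{h\}\le\frac1h+\frac3s,\qquad\max(\mu\{w_j\},\mu'\{w_j\})\le\frac{3h}{w_j^2}.\tag{10}$$
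*In particular, if $h=s/4$, then*
$$\mu\{1\}\ge1-1/s,\qquad\mu'\{0\}\ge1-8/s.\tag{11}$$

*Proof.* Put $w_0=h$. Let $\kappa_0,\dots,\kappa_K$ be the values at the point 1 of the Lagrange basis polynomials for the nodes $w_0,\dots,w_K$. Then $\sum_j\kappa_jw_j^q=1$ for $q=0,\dots,K$.

For $i\ge1$ we have $w_i-h\ge\frac34w_i$. Since $h/s\le1/4$,
$$0<\kappa_0=\prod_{i=1}^K\Big(1+\frac{h-1}{w_i-h}\Big)\le e^{2.2h/s}\le1+\frac{3h}s.$$
For $j\ge1$,
$$|\kappa_j|\le\frac{h-1}{w_j-h}\prod_{\substack{1\le i\le K\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{h-1}{w_j-h}\cdot\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le\frac{3h}{w_j}.$$

Let $a_j=\kappa_j/w_j$. Then $\sum_ja_jw_j^q=1$ for $q=1,\dots,K$, and
$$\sum_{j=0}^K|a_j|\le\frac12+\frac38+\frac3{32}\sum_{j\ge1}j^{-4}<1.$$
Writing $a_j^\pm$ for positive and negative parts, consider the nonnegative measures
$$\delta_1+\sum_{j=1}^Ka_j^-\delta_{w_j}\qquad\text{and}\qquad\Big(1-\sum_{j=0}^Ka_j\Big)\delta_0+\sum_{j=0}^Ka_j^+\delta_{w_j}.$$
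They have the same moments of orders $1,\dots,K$. They also have the same mass, which is at least 1. Dividing by this mass gives $\mu$ and $\mu'$, and (10) follows. The mean of $\mu$ is at most $1+\sum_{j\ge1}|\kappa_j|\le3$. If $h=s/4$, then $\sum_{j\geq1}3h/w_j^2\le1/s$, which gives (11). ∎

Fix $P$ and $M>0$. To the measures of Lemma 2 we attach the random measures
$$Q=\sum_{w>0}\frac wM\,\Pi^{(w)}_{M\mu\{w\}/w},\qquad Q'=\mu'\{0\}P+\sum_{w>0}\frac wM\,\Pi^{(w)}_{M\mu'\{w\}/w}.\tag{12}$$
The sums run over the positive atoms of $\mu$ and $\mu'$ respectively. In each sum, the $\Pi_m^{(w)}$ are independent Poisson processes with intensities $mP$. Both $Q$ and $Q'$ have mean $P$.

Because $\mu$ is carried by $[1,\infty)$, there is a random variable $W$ that equals $w$ with probability $\mu\{w\}/w$ and equals zero otherwise. Its mean is 1. By the marking theorem for Poisson processes, we can realize $Q$ as
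$$Q=\frac1M\sum_{i\le J}W_i\delta_{\xi^i},\qquad\text{where }\ \Pi_M=\sum_{i\le J}\delta_{\xi^i},\tag{13}$$
and the $W_i$ are independent copies of $W$, independent of $J$ and of the observations.

**Lemma 3.** *Let $v$ be any functional, and let $n\geq1$ be an integer with $2^K\ge n^3$ and $M\ge22sKn$. Then $E\big||Q|-1\big|$ and $E\big||Q'|-1\big|$ are at most $\frac12n^{-1/2}$, and*
$$|Ev(Q)-Ev(Q')|\le2\rho_n+12n^{-1/2}.\tag{14}$$

*Proof.* Both total masses have mean 1 and variance $M^{-1}\int w\,d\mu\le3/M\le1/(4n)$. This proves the first assertion.

Given $Q$, let $\Xi$ be a Poisson process with intensity $2nQ$. Define $\Xi'$ from $Q'$ in the same way. We show that their unconditional laws are close.

Write $y=2nw/M$. Each point of $\Pi^{(w)}$ contributes to $\Xi$ a Poisson number of copies of itself, with mean $y$. Sort the points by their number of copies. The marking theorem shows that $\Xi$ has the law of $\sum_{k\ge1}k\Theta_k$, where the $\Theta_k$ are independent Poisson processes with intensities $\lambda_kP$, and
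$$\lambda_k=2n\int e^{-y}\frac{y^{k-1}}{k!}\,\mu(dw).$$
The same holds for $\Xi'$, with numbers $\lambda_k'$ defined by $\mu'$. Here the term $\mu'\{0\}P$ contributes $2n\mu'\{0\}$ to $\lambda_1'$, in agreement with the formula. Hence $\Xi$ and $\Xi'$ can be coupled so that they differ with probability at most $\sum_k|\lambda_k-\lambda_k'|$.

Let $D_q=|\int y^q\,d(\mu-\mu')|$. On both supports, $0\le y\le2nsK^2/M\le K/11$. So $D_q\le(K/11)^q$, and $D_q=0$ for $q\le K$. Expanding $e^{-y}$, and using $q!\ge(q/e)^q$ and $2e/11<1/2$, we get
$$\sum_k|\lambda_k-\lambda_k'|\le2n\sum_{i,l\ge0}\frac{D_{i+l}}{i!\,l!}=2n\sum_{q>K}\frac{2^qD_q}{q!}\le2n\,2^{-K}\le\frac2{n^2}.\tag{15}$$

Let $T$ be an estimator based on $n$ observations, with $|T|\le n$ and worst-case bias $\rho$. If $|\Xi|\ge n$, let $V$ be the value of $T$ at $n$ points drawn without replacement from $\Xi$, counting multiplicities. Otherwise let $V=0$. Define $V'$ from $\Xi'$ in the same way. By (15),
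$$|EV-EV'|\le4/n.$$

Given $Q$ and $|\Xi|\ge n$, the selected points are independent with distribution $Q/|Q|$. Since $0\le v\le1$ on $\mathcal P$,
$$\big|E(V\mid Q)-v(Q)\big|\le\rho+\mathbb P\{|\Xi|<n\mid Q\}+\big||Q|-1\big|.$$
This also holds if $Q=0$. The count $|\Xi|$ has mean $2n$ and variance $2n+4n^2\operatorname{Var}|Q|\le3n$, so $\mathbb P\{|\Xi|<n\}\le3/n$. Therefore
$$|EV-Ev(Q)|\le\rho+3/n+\tfrac12n^{-1/2}.$$
The same bound holds for $V'$ and $Q'$. Adding the three estimates and taking the infimum over $T$ proves (14). ∎

*Proof of Theorem 2.* Fix $P$, and use Lemma 2 with $h=2$. By (13), $E(Q\mid\Pi_M)=\Pi_M/M$. Since $v$ is an infimum of linear functions,
$$Ev(Q)\le Ev(\Pi_M/M).\tag{16}$$

For each positive atom $w$ of $\mu'$, put $m_w=M\mu'\{w\}/w\le M/2$. The corresponding term of $Q'$ in (12) has the law of $\mu'\{w\}\,\Pi_{m_w}/m_w$. Superadditivity and homogeneity of $v$ give
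$$v(P)-Ev(Q')\le\sum_{w>0}\mu'\{w\}\,b(m_w)\le M^{-\gamma}S_\gamma(M/2)\sum_{w>0}\mu'\{w\}^{1-\gamma}w^\gamma.\tag{17}$$
By (10), the term with $w=2$ in the last sum is at most $2^{2\gamma-1}(1+6/s)$. The term with $w=w_j$ is at most $6w_j^{3\gamma-2}=6s^{3\gamma-2}j^{6\gamma-4}$. So the sum is at most $\vartheta$.

Combining (16), (14) and (17), we obtain
$$v(P)-Ev(\Pi_M/M)\le v(P)-Ev(Q)\le2\rho_n+12n^{-1/2}+\vartheta M^{-\gamma}S_\gamma(M/2).$$
Taking the supremum over $P$ gives (3). ∎

*Proof of Theorem 3.* For the first program, let $Z=\mathbb N$, let $X$ be the set of probability vectors, and put
$$g(x,z)=\tfrac12\Big[1+\beta\sum_ix_i^{1+\beta}-(1+\beta)x_z^\beta\Big].$$
Young's inequality $(1+\beta)pu^\beta\le p^{1+\beta}+\beta u^{1+\beta}$ shows that $0\le g\le1$ and that
$$v(P)=\tfrac12\Big(1-\sum_zp_z^{1+\beta}\Big),\qquad p_z=P\{z\}.$$
Let $\hat p_z=P_N\{z\}$, and let $B_z$ be binomial with parameters $N-1$ and $p_z$. Then
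$$E\hat p_z^{1+\beta}=p_z\,E\Big(\frac{1+B_z}N\Big)^\beta\le p_z(p_z+1/N)^\beta\le p_z^{1+\beta}+p_zN^{-\beta}.$$
Together with the variance bound, this gives $e_N\le N^{-\beta}$. On the other hand, $\sum_z\hat p_z^{1+\beta}\ge N^{-\beta}$ always, so uniform distributions on large sets give $e_N\ge\frac12N^{-\beta}$.

Jiao, Venkat, Han and Weissman [6] proved that, for $0<\beta<1/2$, the sum $\sum_zp_z^{1+\beta}$ can be estimated with mean squared error $O((N\ln N)^{-2\beta})$, uniformly over discrete distributions with no restriction on the support size. Thus $r_N=O((N\ln N)^{-\beta})$. The matching lower bound is also in [6], and it follows again from Theorem 1.

For the second program, the decisions are pairs $(d,u)$ with $d\ge1$ and $u\in\mathbb F_2^d$. The scenarios are triples $(d',a,y)$ with $d'\geq1$, $a\in\mathbb F_2^{d'}$ and $y\in\mathbb F_2$. Put $g=\frac12-\frac12d^{-\beta}(-1)^{y+a\cdot u}$ if $d=d'$, and $g=\frac12$ otherwise.

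For $d>N$, the empirical and true expected costs differ by at most $N^{-\beta}$. For $d\le N$ we have $N^{1-2\beta}d^{2\beta}\ge d$. Hoeffding's inequality and a union bound therefore give
$$\mathbb P\{|v(P_N)-v(P)|>tN^{-\beta}\}\le\sum_{d\ge1}2^{d+1}e^{-2t^2d},\qquad t\ge1.$$
Hence $e_N=O(N^{-\beta})$.

For the lower bound we use the familiar difficulty of testing linearity from random examples. Fix $d'=N+2$ and let $a$ be uniform. If $y$ is an independent fair bit, the optimal value is $\frac12$. If $y=a\cdot u$, it is $\frac12-\frac12(N+2)^{-\beta}$. In the second case, choose $u$ uniformly at random. The two laws of the sample then coincide on the event that the $N$ vectors $a$ are linearly independent, and this event has probability at least $3/4$. So $r_N\ge\frac3{16}(N+2)^{-\beta}$. Since $r_N\le e_N$, both have order $N^{-\beta}$. ∎

*Proof of Theorem 5.* Repeat the test a fixed number of times and take the majority. At the cost of an absolute factor in $n$, we may thus assume that $n\ge10^6$ and that both error probabilities are at most $0.01$. Let $u(R)$ be the probability of acceptance under a distribution $R$. For the functional $u$ we have $\rho_n=0$.

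Suppose that $X(1-2\varepsilon,P)=\emptyset$. Construct $Q$ and $Q'$ with $s=32$, $h=8$, $K=\lceil3\log_2n\rceil$ and $M=22sKn$. By (11), $Q'\ge\frac34P$. If $|Q'|\le3/2$, then $Q'/|Q'|\ge\frac12P$, and so $X(1-\varepsilon,Q'/|Q'|)=\emptyset$. If $|Q'|>3/2$, then $|Q'|\le3(|Q'|-1)$. In both cases,
$$u(Q')\le0.01|Q'|+3\big||Q'|-1\big|.$$

Let $F$ be the event that some $Z(x)$ contains all the points of $\Pi_M$. By (13), $Q$ is carried by these points, so $u(Q)\ge0.99|Q|$ on $F$. Lemma 3 now gives
$$0.99\,\mathbb P(F)\le0.01+14n^{-1/2}\le0.024.$$
For $N\ge2M$, the Poisson sample size is at most $N$ with probability at least $1/2$, independently of the observations. Therefore $\mathbb P\{X(1,P_N)\ne\emptyset\}\le2\mathbb P(F)<1/3$. ∎

*Proof of Theorem 6.* For finite nonnegative measures $\nu$ and $\pi$, the Lipschitz condition and the bounds $0\le v\le1$ imply
$$|v(\nu+\pi)-v(\nu)|\le2|\pi|.\tag{18}$$
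Put $K=\lceil3\log_2n\rceil$ and $s=M/(22Kn)$. If $s<8$, then (9) follows from $e_M\le1$. Otherwise take $h=s/4$.

By (11), both $Q$ and $\Pi_M/M$ arise from $\Pi_{M\mu\{1\}}/M$ by adding a measure of expected mass at most $1/s$. Both $Q'$ and $P$ arise from $\mu'\{0\}P$ by adding a measure of expected mass at most $8/s$. Thus (18) and Lemma 3 give
$$|Ev(\Pi_M/M)-v(P)|\le2\rho_n+12n^{-1/2}+36/s.$$
By (18) again, $|Ev(\Pi_M/M)-Ev(P_M)|\le2E|J-M|/M\le2M^{-1/2}$. As in Lemma 1, the variance of $v(P_M)$ is at most $1/(4M)$. This proves (9). The stated rate follows by choosing $n$ of order $(M/\ln M)^{1/(1+\beta)}$.

For the example, take $Z=\mathbb N$ and
$$H_k(P)=\frac1k\sum_z\big[1-(1-p_z)^k\big],\qquad v(P)=\inf_{k\ge1}\max\{1-k^{-\beta},H_k(P)\}.$$
Here $kH_k(P)$ is the expected number of distinct values among $k$ observations. Coupling the observations shows that $H_k$, and hence $v$, satisfies the Lipschitz condition. By concavity, $H_k(P)$ is the infimum over probability vectors $x$ of the expectation of
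$$H_k(x)+(1-x_z)^{k-1}-\sum_ix_i(1-x_i)^{k-1}.$$
So $v$ has the stated form, with decisions $(k,x)$.

For $k\le N$, let $U_k$ be the number of distinct values divided by $k$, averaged over all $k$-element subsamples. It is unbiased for $H_k(P)$, and changing one observation changes it by at most $1/N$. The bounded differences inequality [3] gives
$$E\max_{k\le N}|U_k-H_k(P)|=O\big(\sqrt{\ln N/N}\big).$$
Restricting the infimum that defines $v$ to $k\le N$ changes it by at most $N^{-\beta}$. The estimator $\min_{k\le N}\max\{1-k^{-\beta},U_k\}$ therefore shows that $r_N=O(N^{-\beta})$.

On the other hand, $P_N$ has at most $N$ atoms. For $k\le N$, concavity and Bonferroni's inequality give
$$H_k(P_N)\le\frac Nk\big[1-(1-1/N)^k\big]\le1-\frac{k-1}{3N}.$$
Choosing $k=\lceil N^{1/(1+\beta)}\rceil$, we get $v(P_N)\le1-c_0N^{-\beta/(1+\beta)}$ for every sample of size $N\ge2$. If $P$ is uniform on $L$ points, then $H_k(P)\ge1-k/L$, so $v(P)\to1$ as $L\to\infty$. This proves the lower bound on $e_N$. ∎

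## 5. Conclusion

For a bounded expected-cost program with independent observations, the distribution-free convergence exponent of the optimal value is a property of the program, and the empirical estimate attains it. When the empirical error has order $N^{-\beta}$ with $\beta<1/2$, any correction can gain at most a factor of order $\ln N$ in sample size. Concavity of the optimal value in the distribution is essential, since a polynomial gain is already possible when the larger of two expectations is minimized.

The lower bounds also apply to any larger sampling model that contains all independent, identically distributed sequences, such as the $\phi$-mixing model of [7]. They make no claim about restricted families of distributions, or about optimal solutions. We have not determined the best power of the logarithm at $\beta=1/2$, and Theorem 4 does not cover chance constrained programs with a random objective.

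## REFERENCES

[1] Berens, H., and G.G. Lorentz (1972). Inverse theorems for Bernstein polynomials. *Indiana Univ. Math. J.*, 21, 693–708.

[2] Blais, E., R. Ferreira Pinto Jr. and N. Harms (2021). VC dimension and distribution-free sample-based testing. In *Proc. 53rd ACM Symposium on Theory of Computing*.

[3] Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

[4] Goldreich, O., and D. Ron (2016). On sample-based testers. *ACM Trans. Computation Theory*, 8(2).

[5] Guigues, V., A. Juditsky and A. Nemirovski (2017). Non-asymptotic confidence bounds for the optimal value of a stochastic program. *Optimization Methods and Software*, 32(5), 1033–1058.

[6] Jiao, J., K. Venkat, Y. Han and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 61(5), 2835–2885.

[7] Kaňková, V., and P. Lachout (1992). Convergence rate of empirical estimates in stochastic programming. *Informatica*, 3(4), 497–523.

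[8] Kong, W., and G. Valiant (2018). Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems 31*.

[9] Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 221–253.

[10] Liang, T. (2019). *Estimating Certain Integral Probability Metric (IPM) Is as Hard as Estimating under the IPM.* arXiv:1911.00730.

[11] Luedtke, J., and S. Ahmed (2008). A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.*, 19(2), 674–699.

[12] Mak, W.-K., D.P. Morton and R.K. Wood (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24, 47–56.

[13] Manole, T., and J. Niles-Weed (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*, 34, 1108–1135.

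[14] Nguyen, H.D., J. Westerhout and X. Guo (2026). *On Rates of Convergence for Sample Average Approximations without Smoothness.* arXiv:2604.25153.

[15] Niles-Weed, J., and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28(4), 2663–2688.

[16] Raskhodnikova, S., D. Ron, A. Shpilka and A. Smith (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39(3), 813–842.

[17] Shalev-Shwartz, S., O. Shamir, N. Srebro and K. Sridharan (2010). Learnability, stability and uniform convergence. *J. Machine Learning Research*, 11, 2635–2670.

[18] Shapiro, A. (1991). Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30, 169–186.

[19] Valiant, G., and P. Valiant (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proc. 43rd ACM Symposium on Theory of Computing*. pp. 685–694.

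[20] Valiant, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.*, 40(6), 1927–1968.

[21] Wu, Y., and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 62(6), 3702–3720.
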